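# A Corrected and Tight Guarantee for Greedy Adaptive Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive budget allocation problem, an advertiser buys slots of media one at a time and observes the effect of each purchase. The main theorem of Hatano, Fukunaga and Kawarabayashi states that their insensitive greedy policy achieves a $(1-1/e)$-approximation against every feasible adaptive policy. We show that this statement is false, even in the bipartite influence model with unit costs, so it cannot be proved at its stated strength. We give a short, self-contained proof of a corrected statement. The policy achieves $1-1/e$ against feasible policies that buy from each medium in a single batch, and $1-e^{-1/e}\approx 0.308$ against all feasible policies. The latter ratio is tight.

## 1 Introduction

An advertiser who watches a campaign as it runs can do two things with the feedback. She can decide which medium to use next, and she can decide when to stop paying for the current one. How much does a greedy strategy lose if it uses feedback only for the first decision?

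The budget allocation problem was formulated by Alon, Gamzu and Tennenholtz [2012], and Soma et al. [2014] expressed it as submodular maximization over an integer lattice. For set functions, Golovin and Krause [2011] introduced adaptive submodularity and extended the $(1-1/e)$ guarantee of Nemhauser, Wolsey and Fisher [1978] to adaptive policies. Hatano, Fukunaga and Kawarabayashi [2016], henceforth HFK, combined these two lines of work. Their insensitive greedy policy repeatedly buys the batch of slots with the best ratio of expected gain to price. Their main result (Theorem 3 of HFK) is the following.

> **Claim.** For an adaptive monotone submodular objective and a budget $k$, the insensitive greedy policy is feasible, never spends more than $2k$, and obtains at least $1-1/e$ times the expected value of any feasible policy.

The assertions about cost are correct. The approximation guarantee is not, because a competing policy may stop in the middle of a batch. Other guarantees in this area have needed correction [Nan and Saligrama, 2017; Fujii and Sakaue, 2019], but we know of no earlier correction of this one.

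### 1.1 Contributions

We refute the Claim and determine the exact guarantee of the policy.

- On a bipartite instance with unit costs, the greedy policy influences 20 customers, while a policy that never exceeds the budget influences more than 34 in expectation. On larger instances the ratio tends to at most $1/2$ (see Proposition 1).
- The greedy policy achieves $1-1/e$ against feasible policies that buy from each medium at most once. Against all feasible policies it achieves $1-e^{-1/e}$, and it achieves $1-1/e$ if its own budget is raised to $ek$ (see Theorem 1).
- Neither the ratio $1-e^{-1/e}$ nor the factor $e$ in the budget can be improved (see Theorem 2). In the bipartite influence model, the ratio is at least $1-e^{-1/2}\approx0.393$ (see Proposition 2).

The proof of Theorem 1 consists of a telescoping identity, a rounding step and a differential inequality. It uses no earlier result. The identity does the work of both preparatory lemmas of HFK, and the differential inequality avoids their case analysis of consecutive truncations.

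Several ideas come from earlier work. Comparing the greedy solution with its union with the competitor's solution follows Golovin and Krause and HFK. Treating the cost spent as continuous time is a familiar device; see, for example, Al-Thani, Cui and Nagarajan [2022]. The rounding is the folklore $e$-competitive strategy for online bidding, presented with a matching lower bound by Chrobak et al. [2008]. Our tight instance adapts the heavy-tailed thresholds of online bidding and the usual bad examples for greedy coverage.

### 1.2 Organization

Section 2 defines the model. Section 3 proves the corrected guarantee. Section 4 gives the counterexample and shows that the guarantee is tight. Section 5 concludes.

## 2 Budget allocation and adaptive submodularity

### 2.1 Adaptive submodularity over an integer lattice

Let $V$ be a finite set of media, where $v$ has $b(v)$ slots and its $j$-th slot costs $c(v,j)\ge0$. An *allocation* is a vector $x\in\mathbb Z_+^V$ with $x\le b$. Put
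$$C_v(i)=\sum_{j=1}^i c(v,j),\qquad c(x)=\sum_{v\in V}C_v(x(v)).$$
The budget is $k>0$. As in HFK, we assume $C_v(b(v))\le k$ for all $v$. We write $\vee$ for the componentwise maximum and $\chi_v$ for the unit vector of $v$.

A random *realization* $\phi$ takes finitely many values, and we ignore those of probability zero. Holding $x$ reveals an *observation* $\psi_x$, which is a function of $\phi$. This observation determines the objective value $f(x)=f_\phi(x)\ge0$, and also $\psi_y$ for every $y\le x$. Define the random variable
$$\Delta(v,i\mid x)=E[\,f(x\vee i\chi_v)-f(x)\mid\psi_x\,].$$
We call $f$ *adaptive monotone submodular* if, in every realization,
$$0\le\Delta(v,i\mid x)\le\Delta(v,i\mid y)\quad\text{for all }v,\ i\text{ and }x\ge y.$$
This is Definitions 1 and 2 of HFK, with the observation omitted from the notation.

A *policy* starts at $x=0$ and places *orders*, chosen from its observations and from coins independent of $\phi$. An order $(v,i)$, where $x(v)<i\le b(v)$, replaces $x$ by $x\vee i\chi_v$. HFK let a policy buy one slot at a time and react after each (their Sections 3.1 and 3.2). This gives the same class of policies, since an order can be executed slot by slot.

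If a policy $\pi$ outputs $Y$, we write $f_{\rm avg}(\pi)=E[f(Y)]$. The policy is *feasible* if $E[c(Y)\mid\phi]\le k$ for every $\phi$.

The *list price* $L$ of a run is the sum of $C_v(i)$ over its orders $(v,i)$. Thus each order is charged from the first slot of its medium, even if some of those slots are already owned. If no medium receives two orders, then $L=c(Y)$.

### 2.2 Bipartite influence model

Here media are joined by edges to customers. Slot $j$ of $v$ makes one trial on each neighbor $u$, which succeeds independently with probability $q_{vu}(j)$. The trials of purchased slots are observed, and $f$ counts the customers with a successful trial. We have
$$\Delta(v,i\mid x)=\sum_u\Big(1-\prod_{x(v)<j\le i}(1-q_{vu}(j))\Big),$$
where $u$ ranges over the neighbors of $v$ not influenced at $x$. This is nonnegative and nonincreasing in $x$, so $f$ is adaptive monotone submodular.

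## 3 The insensitive greedy policy

Throughout this section, $f$ is adaptive monotone submodular. We begin with two lemmas.

**Lemma 1.** *Run two policies on the same realization, possibly with shared coins, and let $X$ and $Y$ be their outputs. Let $(v_m,i_m)$ be the $m$-th order of the second policy, and let $Y_m$ be its allocation after $m$ orders. Then*
$$E[f(X\vee Y)]-E[f(X)]=E\Big[\sum_m\Delta(v_m,i_m\mid X\vee Y_{m-1})\Big].\tag{1}$$
*In particular, $E[f(X\vee Y)]$ is at least $E[f(X)]$ and, by symmetry, at least $E[f(Y)]$.*

*Proof.* Fix all coins. Let $A$ be the event that $X=x$, $Y_{m-1}=y$ and $(v_m,i_m)=(v,i)$. The observation $\psi_{x\vee y}$ determines whether $A$ occurs, because it lets us replay both policies for as long as their allocations stay at most $x\vee y$. Hence
$$E\big[\mathbf 1_A\,(f(X\vee Y_m)-f(X\vee Y_{m-1}))\big]=E\big[\mathbf 1_A\,\Delta(v,i\mid x\vee y)\big].$$
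Sum over $x,y,v,i$ and $m$. The left-hand side telescopes. ∎

**Lemma 2.** *For every feasible policy $\pi^\star$, there is a policy $\sigma$ with $f_{\rm avg}(\sigma)\ge f_{\rm avg}(\pi^\star)$ whose list price satisfies $E[L\mid\phi]\le ek$ for every $\phi$.*

*Proof.* Draw $\theta$ uniformly from $[0,1)$, and let $\Gamma=\{0\}\cup\{e^{n+\theta}:n\in\mathbb Z\}$. The policy $\sigma$ simulates $\pi^\star$. When $\pi^\star$ orders $(v,j)$ and $\sigma$ owns fewer than $j$ slots of $v$, it takes the least $z\in\Gamma$ with $z\ge C_v(j)$. It then orders $(v,i)$ for the largest $i\le b(v)$ with $C_v(i)\le z$.

Thus $\sigma$ always owns at least what $\pi^\star$ owns, and can supply its observations. The output $Y$ of $\pi^\star$ does not depend on $\theta$. The output of $\sigma$ is at least $Y$, so $f_{\rm avg}(\sigma)\ge f_{\rm avg}(\pi^\star)$ by Lemma 1.

The points $z$ used for a medium $v$ are distinct and at most $eC_v(Y(v))$. For any $a>0$, the expected sum of the points of $\Gamma$ in $[0,a]$ is $\int_{-\infty}^{\ln a}e^s\,ds=a$. Therefore $E[L\mid\phi]\le e\,E[c(Y)\mid\phi]\le ek$. ∎

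We state the policy of HFK with a general budget $\ell\ge0$; theirs is $\pi_k$. Ties are broken by any fixed rule, and a ratio with denominator zero counts as $+\infty$.

> **Policy 1 ($\pi_\ell$).** Set $x\leftarrow0$. While $c(x)<\ell$ and $x\ne b$:
>
> 1. Choose $(v,i)$ with $x(v)<i\le b(v)$ that maximizes $\Delta(v,i\mid x)/C_v(i)$.
> 2. Let $C=C_v(i)-C_v(x(v))$. If $c(x)+C>\ell$, stop with probability $1-(\ell-c(x))/C$.
> 3. Place the order $(v,i)$.

**Theorem 1.** *The output $x$ of $\pi_\ell$ satisfies $c(x)\le\ell+k$ and $E[c(x)\mid\phi]\le\ell$ for every $\phi$. Moreover:*

*(i) If $K>0$ and the list price of a policy $\sigma$ satisfies $E[L\mid\phi]\le K$ for every $\phi$, then*
$$f_{\rm avg}(\pi_\ell)\ge(1-e^{-\ell/K})\,f_{\rm avg}(\sigma).$$

*(ii) For every feasible policy $\pi^\star$,*
$$f_{\rm avg}(\pi_\ell)\ge(1-e^{-\ell/(ek)})\,f_{\rm avg}(\pi^\star).$$

*Proof.* Only the last order can take the cost above $\ell$. It costs at most $k$, and Step 2 then makes the expected total exactly $\ell$. This proves the cost bounds. Part (ii) follows from (i) and Lemma 2, so it remains to prove (i).

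Run the greedy rule with no budget. Let $0=x_0,x_1,\dots,x_N=b$ be its allocations, let $t_n=c(x_n)$, and let $\delta_n$ be the value of $\Delta$ for the order chosen at $x_n$. These are all functions of $\phi$. Given $\phi$, the policy $\pi_t$ places this order with a probability $a_n(t)$ that is $0$ for $t\le t_n$, grows linearly to $1$ at $t_{n+1}$, and is $1$ afterwards. For an order of zero cost, $a_n$ jumps from $0$ to $1$. Applying (1) with $X=0$ gives
$$G(t):=f_{\rm avg}(\pi_t)=E[f(0)]+E\Big[\sum_n a_n(t)\,\delta_n\Big].$$
So $G$ is nondecreasing, and it is affine between the finitely many possible values of the $t_n$.

Fix $t>0$ different from those values, and let $X=x_n$ be the last allocation with $t_n<t$. This is the output of a policy that places only orders with $a_j(t)=1$, so the same calculation gives $E[f(X)]\le G(t)$.

Let $\lambda$ be the maximum ratio in Step 1 at $X$, with $\lambda=0$ if $X=b$. If $X\neq b$, the order $(v,i)$ chosen at $X$ has $0<t_{n+1}-t_n\le C_v(i)$. Hence $\lambda$ is finite and $a_n'(t)\delta_n=\delta_n/(t_{n+1}-t_n)\ge\lambda$. Therefore
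$$G'(t)\ge E[\lambda],\qquad\text{and}\qquad\Delta(v,i\mid X)\le\lambda\,C_v(i)\ \text{ for all }(v,i).\tag{2}$$

Let $Y$ be the output of $\sigma$. By adaptive submodularity and (2), the $m$-th term in (1) is at most $\lambda C_{v_m}(i_m)$. Since $\lambda$ is a function of $\phi$,
$$E[f(X\vee Y)]-E[f(X)]\le E[\lambda L]\le K\,E[\lambda].\tag{3}$$
Combining Lemma 1, (2) and (3), we obtain
$$f_{\rm avg}(\sigma)\le E[f(X\vee Y)]\le G(t)+K\,G'(t).$$
Thus $e^{t/K}(f_{\rm avg}(\sigma)-G(t))$ has nonpositive derivative outside a finite set, and it can jump only downward. Its value at $\ell$ is therefore at most its value at $0$, which is at most $f_{\rm avg}(\sigma)$. This is (i). ∎

**Remark 1.** Take $\ell=K=k$ in (i). Then all conclusions of the Claim hold against feasible policies that order from each medium at most once. These include all feasible non-adaptive allocations, and all feasible policies when each medium has one slot.

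## 4 Limits of the greedy policy

### 4.1 Bipartite influence model

**Proposition 1.** *For every integer $n\ge2$, there is a bipartite instance with unit costs and a policy $\pi^\star$ that never spends more than $k$, such that*
$$f_{\rm avg}(\pi_k)=n,\qquad f_{\rm avg}(\pi^\star)\ge\frac{2(n^2-n+1)}{n+2}.$$
*For $n=20$ the ratio is at most $220/381<0.58<1-1/e$. Hence the Claim is false.*

*Proof.* Let $k=n^2$. Take $n^2$ media, each with $n$ slots and one customer of its own. Set $q(1)=0$ and $q(j)=1/(n-j+1)$ for $2\le j\le n$. The first successful slot of each medium is then uniform on $\{2,\dots,n\}$.

For an unused medium, the ratio in Step 1 is $(i-1)/((n-1)i)$, which is uniquely maximized at $i=n$. So $\pi_k$ buys all slots of $n$ media and influences exactly $n$ customers.

Let $\pi^\star$ start an unused medium whenever at least $n$ units of budget remain, and buy its slots one by one until the first success. It never runs out of media, and it spends between $n^2-n+1$ and $n^2$. Each medium it starts yields one customer and, conditioned on the past, costs $(n+2)/2$ in expectation. Its expected spending is therefore $\frac{n+2}{2}f_{\rm avg}(\pi^\star)$, and the bound follows. ∎

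**Remark 2.** The error in HFK is in their Lemma 2, which bounds the expected gain of any policy by its expected cost times the maximum ratio in Step 1. On one medium above, stopping at the first success gains $1$ at expected cost $(n+2)/2$, while the maximum ratio is $1/n$. Their proof bounds the gain by $\Delta(v,i\mid x)$ on the event that the policy ends with $i$ slots of $v$. That event depends on the outcomes of those very slots.

In this model, stopping early gains at most a factor of two over the best batch.

**Proposition 2.** *In the bipartite influence model, $f_{\rm avg}(\pi_\ell)\ge(1-e^{-\ell/(2k)})f_{\rm avg}(\pi^\star)$ for every feasible $\pi^\star$.*

*Proof.* Let $X$ and $\lambda$ be as in the proof of Theorem 1, and let $Y$ be the output of $\pi^\star$. We show that the left-hand side of (3) is at most $2E[\lambda c(Y)]$. This is at most $2kE[\lambda]$, so the rest of that proof applies with $K=2k$.

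Condition on $X$, $\psi_X$ and the coins of $\pi^\star$. This fixes $\lambda$ and leaves the trials beyond $X$ independent. For each edge $vu$ with $u$ not influenced at $X$, let $T_{vu}$ be its first successful slot after $X(v)$, or $\infty$ if there is none. Let $F_{vu}$ be the distribution function of $T_{vu}$. Then
$$f(X\vee Y)-f(X)\le\sum_{vu}\mathbf 1[T_{vu}\le Y(v)],\qquad \sum_uF_{vu}(i)=\Delta(v,i\mid X)\le\lambda C_v(i).$$
Dropping subscripts, it suffices to prove $\Pr[T\le Y(v)]\le2E[F(Y(v))]$ for each such edge.

Condition also on the trials of all other edges. Let $s$ be the value of $Y(v)$ in an outcome where $T$ is largest. Every run of $\pi^\star$ agrees with that run until it buys slot $T$ of $v$. Hence $\min\{Y(v),T\}=\min\{s,T\}$, and $\Pr[T\le Y(v)]=F(s)$. If $T'$ is an independent copy of $T$, symmetry gives
$$E[F(Y(v))]\ge\Pr[T'\le\min\{s,T\}]\ge\tfrac12\Pr[\min\{T,T'\}\le s]\ge\tfrac12F(s).\qquad∎$$

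### 4.2 General objective functions

We now show that Theorem 1(ii) is tight. Fix integers $m\ge2$ and $B\ge1$, and let $r=m/(m-1)$.

A *gadget* is a medium with $B$ slots, whose first $i$ slots cost $r^i$ in total for $i\ge1$. Each slot reveals an independent trial that succeeds with probability $1/r$ and fails with probability $1/m$. Let $\tau\le B$ be the number of successes before the first failure. The value of $i$ slots is
$$h(i)=\max\{r^i,\ r^{m+\min\{i,\tau\}}\}.$$
It is nondecreasing in $i$ and in $\tau$, and it is determined by the first $i$ trials.

We will cap the total value. Capping does not preserve adaptive submodularity in general [Esfandiari et al., 2021], so the next lemma includes the cap.

**Lemma 3.** *We have $E[h(i)]-h(0)\le r^i$. Moreover, for each $i\le B$ and $w\in\mathbb R\cup\{\infty\}$, the quantity*
$$\Delta_s=E\big[\min\{h(i),w\}-\min\{h(s),w\}\mid\text{the first $s$ trials}\big]$$
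*is nonincreasing in $s\in\{0,\dots,i\}$ in every realization.*

*Proof.* With $p=\max\{i-m,0\}$, we can write
$$h(i)=r^{m+p}+\sum_{j=p+1}^{i}(r^{m+j}-r^{m+j-1})\,\mathbf 1[\tau\ge j].$$
Each summand has mean $r^m/m$. Hence $E[h(i)]-h(0)=D(i)$, where $D(i)=ir^m/m$ for $i\le m$ and $D(i)=r^i$ for $i\ge m$. This formula gives $rD(d)\le D(d+1)$ for all $d\ge0$. So $D(d)/r^d$ is nondecreasing and eventually equal to $1$, which proves the first assertion.

Now let $s<i$. If $\tau<s$, then $h$ is already determined, and $\Delta_{s+1}\le\Delta_s$ because $h$ is nondecreasing. Suppose $\tau\ge s$. Let $A_1$ and $A_0$ be the conditional means of $\min\{h(i),w\}$ after success and failure of trial $s+1$. Then $A_1\ge A_0$, and the mean before the trial is $A_1-(A_1-A_0)/m$. A failure does not raise the mean, so it gives $\Delta_{s+1}\le\Delta_s$. After a success, $\Delta_{s+1}\le\Delta_s$ is equivalent to
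$$(A_1-A_0)/m\le\min\{r^{m+s+1},w\}-\min\{r^{m+s},w\}.\tag{4}$$
There are three cases.

- Let $w=\infty$. Given $\tau\ge s$, the value $h(s+d)$ is distributed as $r^sh(d)$. Hence $\Delta_{s+1}=r^{s+1}D(i-s-1)\le r^sD(i-s)=\Delta_s$, and (4) holds.
- Let $r^{m+s+1}\le w<\infty$. The right-hand side of (4) is the same as for $w=\infty$. The left-hand side is no larger, because the value of $h(i)$ after a failure is at most each of its possible values after a success.
- Let $w<r^{m+s+1}$. Then $A_1=w$ and $A_0\ge\min\{r^{m+s},w\}$, which gives (4). ∎

**Theorem 2.** *For all $a>0$ and $\eta>0$, there is an adaptive monotone submodular instance and a policy $\pi^\star$ that never spends more than $k$, such that*
$$f_{\rm avg}(\pi_{ak})<(1-e^{-a/e}+\eta)\,f_{\rm avg}(\pi^\star).$$

*Proof.* To *probe* a gadget is to buy its slots until a trial fails or no slot remains. Probing raises $h$ from $r^m$ to $r^{m+\tau}$, an expected gain of $Br^m/m$. Its expected cost is
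$$r+\sum_{j=2}^B(r^j-r^{j-1})\,r^{-(j-1)}=1+\frac{B}{m-1}.$$
Let $\beta$ be the ratio of this gain to this cost. As $B\to\infty$, it tends to $r^{m-1}$, which tends to $e$ as $m\to\infty$. Fix any $\gamma\in(1,e)$, and choose $m$ and $B$ so that $\beta>\gamma$.

For a large integer $k$, take $k$ independent gadgets and $\lceil ak\rceil$ *decoys*. A decoy is a medium with one slot of unit cost and no randomness. Put $W=\beta k$ and $\varepsilon=1/(\gamma k)$. For an allocation $x$ containing $d$ decoys, define
$$\rho=(1-\varepsilon)^d,\qquad H=\sum_{\text{gadgets }v}\big(h_v(x(v))-r^m\big),\qquad f(x)=(1-\rho)W+\rho\min\{H,W\}.$$

We check that $f$ is adaptive monotone submodular. Both $\rho$ and $Q:=\max\{W-H,0\}$ are nonincreasing in $x$. An unbought decoy has gain $\varepsilon\rho Q$, which is nonnegative and nonincreasing. For a gadget $v$ and $i>x(v)$,
$$\Delta(v,i\mid x)=\rho\,E\big[\min\{h_v(i)-h_v(x(v)),\,Q\}\mid\psi_x\big]\ge0.$$
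By independence, this does not increase when a slot of another medium is bought. With the other media fixed, $f$ equals a constant plus $\rho\min\{h_v,w\}$ for some $w$. So by Lemma 3 it does not increase when a slot of $v$ is bought either.

While $H=0$, a decoy has ratio $\varepsilon\rho W=\rho\beta/\gamma>\rho$. By Lemma 3, every order from an unused gadget has ratio at most $\rho$. Hence $\pi_{ak}$ buys only decoys, and as $k\to\infty$,
$$f_{\rm avg}(\pi_{ak})\le\big(1-(1-\varepsilon)^{\lceil ak\rceil}\big)W=(1-e^{-a/\gamma}+o(1))\,W.$$

Let $\pi^\star$ probe unused gadgets as long as at least $r^B$ units of budget remain. It never exceeds the budget, and it never runs out of gadgets, since each probe costs more than $1$. By the law of large numbers, its final $H/k$ tends to $\beta$ in probability. Hence $f_{\rm avg}(\pi^\star)=(1-o(1))W$. Taking $\gamma$ close to $e$ and then $k$ large completes the proof. ∎

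**Remark 3.** These instances, with $a=1$, also refute Theorem 4 of HFK, which asserts the ratio $(e-1)/(2e)>0.316$ for their Policy 2. That policy first buys, with probability $1/2$, all slots of one medium, and then makes greedy choices that fit the budget. Its first step leaves $H\le r^{m+B}$, so for large $k$ decoys still have the best ratio. Once a decoy is unaffordable, so is every unused gadget. Its value is thus at most $(1-e^{-1/\gamma}+o(1))W$, and $1-e^{-1/e}<0.308$.

## 5 Conclusion

The $(1-1/e)$ guarantee for the insensitive greedy policy holds against competitors that commit to one batch per medium, and fails against general adaptive competitors. Against the latter, the exact worst-case ratio is $1-e^{-1/e}$. In the bipartite influence model it lies between $1-e^{-1/2}$ and $1/2$. We leave open its exact value there, and whether a different efficient policy attains $1-1/e$ against all feasible policies.
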